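# A short proof of the convergence rate estimates for the transformation-based discretization method

Claude

*Autonomous unpublished manuscript*

**Abstract** Schwientek, Seidel and Küfer introduced a discretization method for general semi-infinite problems whose index sets are continuous images of one fixed compact set. Their main estimate bounds the error in the objective value by $O(\alpha_k)$ and the error in the iterate by $O(\alpha_k^{1/\rho})$, where $\alpha_k$ is the constraint violation. It assumes that the iterates are local minimizers, with radii bounded away from zero, which converge to a strict local minimizer of order $\rho$. At this point the objective must be locally Lipschitz, and the transformed constraints must be continuously differentiable in the decision variable and satisfy the extended Mangasarian–Fromovitz condition. Implicitly, the point also lies in the interior of the set of finite restrictions. We give a short, self-contained proof, valid for every real $\rho\ge1$. It needs no neighborhoods of the active index sets and obtains both bounds from one inequality. The proof extends to boundary points under a tangency condition, and an example shows that the estimates can fail there without such a condition.

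**Keywords** Semi-infinite optimization · Discretization · Rate of convergence · Exact penalization

**Mathematics Subject Classification** 90C34 · 90C30 · 65K05

## 1 Introduction

The subject of this note is the *general semi-infinite optimization problem*

$$
\text{GSIP}:\quad \min_{\mathbf x\in M} f(\mathbf x),\qquad M:=\{\mathbf x\in X\mid g_i(\mathbf x,\mathbf y)\le 0\ \text{ for all }\mathbf y\in Y(\mathbf x),\ i\in I\}.
$$

Here $I$ is finite, $f$ and the $g_i$ are continuous, and $Y(\mathbf x)\subseteq\mathbb R^n$. The non-empty closed set $X\subseteq\mathbb R^m$ represents the finite restrictions. Testing a point for feasibility amounts to solving the *lower level problems*

$$
Q_i(\mathbf x):\quad \max_{\mathbf y\in Y(\mathbf x)} g_i(\mathbf x,\mathbf y),\qquad i\in I.
$$

For a constant index set, Blankenship and Falk (1976) proposed to keep finitely many constraints and to add the most violated ones repeatedly. Still (2001) estimated the error of a discretization in terms of its mesh size; see also the survey by Shapiro (2009). Schwientek et al. (2021) carried the adaptive scheme over to GSIP, assuming a global parametrization of $Y(\mathbf x)$ by a fixed compact set. They proved a convergence theorem for global solutions (their Theorem 1) and error estimates for local solutions (their Theorem 2). We regard the latter as the main theorem, and we prove both.

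The simplest self-contained proof of the estimates known to us is the one in Schwientek et al. (2021). It shifts the iterate along a Mangasarian–Fromovitz direction. To show that the shifted point is feasible, it builds a neighborhood of each active index set and treats the indices inside and outside separately, each case with its own radius and threshold. It then estimates the objective value, and finally the distance by a second and longer chain of inequalities. Bounds of this kind can also be derived from general stability theory (Robinson 1976; Bonnans and Shapiro 2000), but the work then lies in the quoted results.

We keep the shifted point, which is taken from Schwientek et al. (2021) and goes back to Still (2001), and shorten both remaining parts. First, we look at only one constraint, namely one that is violated *after* the shift. A single passage to the limit then replaces the splitting of the index set. Second, we subtract the growth term from the objective before using Lipschitz continuity. The two errors then appear as non-negative summands of one inequality. Nothing beyond compactness and the mean value theorem is needed.

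The ingredients are classical, and our contribution is the shorter proof obtained by combining them. Subsequence arguments for violated indices are routine in semi-infinite optimization. The second step is the argument behind the exact penalty principle of Clarke (1983, Proposition 2.4.3); see also Burke (1991) and Dolgopolik (2016). Moving a growth term into the objective is a familiar device as well. Lemma 1 below is the cutting-plane argument of Kelley (1960), which appears for semi-infinite problems in a similar form in Harwood et al. (2019). We claim no novelty for that lemma or for the resulting proof of Theorem 1.

Section 2 recalls the method. Section 3 contains the proofs, and Sect. 3.1 treats minimizers on the boundary of $X$. Section 4 gives a short outlook.

## 2 The transformation-based discretization method

*Transformation:* The following hypothesis is in force throughout.

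**Assumption 1** There are a non-empty compact set $Z\subseteq\mathbb R^{\tilde n}$ and a continuous map $\mathbf t:X\times Z\to\mathbb R^n$ with $\mathbf t(\mathbf x,Z)=Y(\mathbf x)$ for every $\mathbf x\in X$.

Define the continuous functions $\tilde g_i(\mathbf x,\mathbf z):=g_i(\mathbf x,\mathbf t(\mathbf x,\mathbf z))$. For fixed $\mathbf x$, the function $\tilde g_i(\mathbf x,\cdot)$ takes the same values on $Z$ as $g_i(\mathbf x,\cdot)$ does on $Y(\mathbf x)$. Hence $\mathbf z$ maximizes $\tilde g_i(\mathbf x,\cdot)$ if and only if $\mathbf t(\mathbf x,\mathbf z)$ solves $Q_i(\mathbf x)$, and

$$
M=\{\mathbf x\in X\mid \tilde g_i(\mathbf x,\mathbf z)\le0\ \text{ for all }\mathbf z\in Z,\ i\in I\}.
$$

*Discretization:* A finite set $\dot Z_k\subseteq Z$ gives the relaxed problem

$$
\widetilde{\text{SIP}}(\dot Z_k):\quad\min_{\mathbf x\in M_k}f(\mathbf x),\qquad M_k:=\{\mathbf x\in X\mid \tilde g_i(\mathbf x,\mathbf z)\le0\ \text{ for all }\mathbf z\in \dot Z_k,\ i\in I\}.
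$$

**Algorithm 1** (Schwientek et al. 2021)

1. Fix a tolerance $\alpha\ge0$, a point $\mathbf x^0\in X$ and a finite set $\dot Z_0\subseteq Z$. Put $k=0$.
2. Stop if $M_k$ is empty. Otherwise find a local or global solution $\mathbf x^{k+1}$ of $\widetilde{\text{SIP}}(\dot Z_k)$.
3. For each $i\in I$, find a global solution $\mathbf y_i^{k+1}$ of $Q_i(\mathbf x^{k+1})$ and a preimage $\mathbf z_i^{k+1}\in Z$ of it under $\mathbf t(\mathbf x^{k+1},\cdot)$.
4. Put $\dot Z_{k+1}=\dot Z_k\cup\{\mathbf z_i^{k+1}\mid g_i(\mathbf x^{k+1},\mathbf y_i^{k+1})>\alpha\}$ and increase $k$ by one.
5. Stop if $\max_{i\in I}g_i(\mathbf x^k,\mathbf y_i^k)\le\alpha$. Otherwise return to Step 2.

The *violation* of the $k$-th iterate is

$$
\alpha_k:=\max_{i\in I}\max_{\mathbf z\in Z}\tilde g_i(\mathbf x^k,\mathbf z).
$$

The sets $M$ and $M_k$ are closed. If the algorithm does not stop, then by construction, for all $k\ge1$,

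$$
M\subseteq M_k\subseteq M_{k-1},\qquad \mathbf x^k\in M_{k-1},\qquad \alpha_k=\max_{i\in I}\max_{\mathbf z\in \dot Z_k}\tilde g_i(\mathbf x^k,\mathbf z)>\alpha\ge 0. \tag{1}
$$

## 3 Convergence results

All results below use the following observation, which holds for local and global solutions alike. Norms are Euclidean.

**Lemma 1** *Suppose that Algorithm 1 does not stop and that $\mathbf x^{k_l}\to\hat{\mathbf x}$ for some subsequence. Then $\alpha_{k_l}\to0$ and $\hat{\mathbf x}\in M$.*

*Proof* The sets $M_k$ are closed and nested, so $\hat{\mathbf x}$ lies in all of them. Thus $\tilde g_i(\hat{\mathbf x},\cdot)\le0$ on every $\dot Z_k$, and (1) gives

$$
0<\alpha_k\le\max_{i\in I}\max_{\mathbf z\in Z}\,\bigl|\tilde g_i(\mathbf x^k,\mathbf z)-\tilde g_i(\hat{\mathbf x},\mathbf z)\bigr|.
$$

The right side tends to zero along the subsequence, by uniform continuity on compact sets. Letting $l\to\infty$ in $\tilde g_i(\mathbf x^{k_l},\mathbf z)\le\alpha_{k_l}$ shows that $\hat{\mathbf x}\in M$. □

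In particular, if $M_0$ is compact and $\alpha>0$, the algorithm stops. Otherwise a subsequence would converge, and $\alpha_{k_l}\to0$ would contradict (1). For $\alpha=0$ one has the following result.

**Theorem 1** *Let $M_0$ be compact, $M\neq\emptyset$ and $\alpha=0$, and let Step 2 use global solutions. If Algorithm 1 does not stop, then:*

(i) *GSIP and all problems $\widetilde{\text{SIP}}(\dot Z_k)$ have global solutions.*

(ii) *The iterates have an accumulation point, and every accumulation point solves GSIP globally.*

(iii) *If GSIP has only one global solution, the iterates converge to it.*

(iv) *With $f^*:=\min_M f$, we have $f(\mathbf x^k)\le f(\mathbf x^{k+1})\le f^*$ for $k\ge1$, and $f(\mathbf x^k)\to f^*$.*

The arbitrary starting point $\mathbf x^0$ has to be left out of (iv).

*Proof* The sets $M$ and $M_k$ are non-empty closed subsets of $M_0$, which gives (i). Their nesting gives the inequalities in (iv). Accumulation points exist because $\mathbf x^k\in M_0$ for $k\ge1$. Each of them has value at most $f^*$ and is feasible by Lemma 1. This proves (ii) and, by monotonicity, the limit in (iv). A bounded sequence with a single accumulation point converges, so (iii) follows. □

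We turn to the main theorem. A point $\mathbf x^*\in M$ is a *strict local minimizer of order* $\rho\ge1$ if there are $q>0$ and a neighborhood $U$ of $\mathbf x^*$ such that

$$
f(\mathbf x)-q\|\mathbf x-\mathbf x^*\|^\rho\ge f(\mathbf x^*)\qquad\text{for all }\mathbf x\in M\cap U. \tag{2}
$$

**Assumption 2** Algorithm 1 generates an infinite sequence which converges to a strict local minimizer $\mathbf x^*$ of GSIP of order $\rho\ge1$. For $k\ge1$, the iterate $\mathbf x^k$ minimizes $f$ on $\{\mathbf x\in M_{k-1}\mid\|\mathbf x-\mathbf x^k\|<r_k\}$, and $\inf_k r_k>0$.

**Assumption 3** There is an open neighborhood $V\subseteq X$ of $\mathbf x^*$ such that the derivatives $D_1\tilde g_i$ with respect to $\mathbf x$ exist and are continuous on $V\times Z$. Moreover, there is a vector $\boldsymbol\xi\in\mathbb R^m$ such that, for all $i\in I$ and $\mathbf z\in Z$,

$$
\tilde g_i(\mathbf x^*,\mathbf z)=0\quad\Longrightarrow\quad D_1\tilde g_i(\mathbf x^*,\mathbf z)\,\boldsymbol\xi\le-1. \tag{3}
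$$

Schwientek et al. (2021) take $\rho\in\{1,2\}$. They require $Dg_i$ and $D_1\mathbf t$ to be continuous for $\mathbf x$ in a neighborhood of $\mathbf x^*$, which implies our smoothness condition by the chain rule $D_1\tilde g_i=D_1g_i+D_2g_i\,D_1\mathbf t$. They do not state the inclusion $V\subseteq X$ separately. It is implicit, since $\mathbf t$ is defined on $X\times Z$, and their proof needs the shifted point to stay in $X$. Section 3.1 discusses what happens when this inclusion is dropped.

**Theorem 2** *Let Assumptions 2 and 3 hold, and let $f$ be Lipschitz continuous near $\mathbf x^*$. Then there are $c_1,c_2>0$ such that, for all sufficiently large $k$,*

(i) $\;0\le f(\mathbf x^*)-f(\mathbf x^k)\le c_1\alpha_k$,

(ii) $\;\|\mathbf x^k-\mathbf x^*\|\le c_2\,\alpha_k^{1/\rho}$.

*Proof* Put $\bar{\mathbf x}^k:=\mathbf x^k+2\alpha_k\boldsymbol\xi$. Lemma 1 gives $\alpha_k\to0$, so $\bar{\mathbf x}^k\to\mathbf x^*$, and the segment $[\mathbf x^k,\bar{\mathbf x}^k]$ lies in $V\subseteq X$ for large $k$.

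*The shifted point is feasible for large $k$:* Otherwise, along a subsequence, $\tilde g_i(\bar{\mathbf x}^k,\mathbf w^k)>0$ for a fixed $i$ and points $\mathbf w^k\to\mathbf w$ in $Z$. Since $\tilde g_i(\mathbf x^k,\mathbf w^k)\le\alpha_k$, the mean value theorem gives $\boldsymbol\eta^k\in[\mathbf x^k,\bar{\mathbf x}^k]$ with

$$
D_1\tilde g_i(\boldsymbol\eta^k,\mathbf w^k)\,\boldsymbol\xi=\frac{\tilde g_i(\bar{\mathbf x}^k,\mathbf w^k)-\tilde g_i(\mathbf x^k,\mathbf w^k)}{2\alpha_k}>-\frac12. \tag{4}
$$

In the limit, $\tilde g_i(\mathbf x^*,\mathbf w)\ge0$ and $D_1\tilde g_i(\mathbf x^*,\mathbf w)\,\boldsymbol\xi\ge-\frac12$. As $\mathbf x^*\in M$, this contradicts (3).

*Both estimates at once:* The function $h(\mathbf x):=f(\mathbf x)-q\|\mathbf x-\mathbf x^*\|^\rho$ is Lipschitz continuous near $\mathbf x^*$, say with constant $L$, because $\rho\ge1$. By (2), it is minimal on $M\cap U$ at $\mathbf x^*$. Hence, for large $k$,

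$$
\bigl(f(\mathbf x^*)-f(\mathbf x^k)\bigr)+q\|\mathbf x^k-\mathbf x^*\|^\rho=h(\mathbf x^*)-h(\mathbf x^k)\le h(\bar{\mathbf x}^k)-h(\mathbf x^k)\le 2L\|\boldsymbol\xi\|\,\alpha_k. \tag{5}
$$

The first summand on the left is non-negative for large $k$, since $\mathbf x^*\in M_{k-1}$ and eventually $\|\mathbf x^*-\mathbf x^k\|<r_k$. So each summand is bounded by the right side. This gives (i) and (ii) with any positive $c_1\ge2L\|\boldsymbol\xi\|$ and $c_2=(c_1/q)^{1/\rho}$. □

**Remark 1** Inequality (5) does not use the local optimality of the iterates. The radii serve only to ensure that $f(\mathbf x^k)\le f(\mathbf x^*)$ for large $k$, and this weaker property may be assumed in their place. It is the property that fails in the counterexample with vanishing radii of Schwientek et al. (2021, Sect. 3.1).

### 3.1 Counterexample and extension for boundary minimizers

If the functions $\tilde g_i$ are also defined outside $X$, then Assumption 3 makes sense without the inclusion $V\subseteq X$. Under this wider reading Theorem 2 is false, even for smooth data, convex $X$ and global solutions. The next example shows this. Its constraint function is borrowed from Schwientek et al. (2021, Sect. 3.1), and its iterates follow a bisection pattern like that in Seidel and Küfer (2019, Example 2.1).

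**Example 1** Let $Y(\mathbf x)=Z=[0,1]$, $\mathbf t(\mathbf x,z)=z$, and

$$
X=\{\mathbf x\in[0,1]^2\mid x_1^2\le x_2\},\qquad f(\mathbf x)=-x_1,\qquad g(\mathbf x,y)=x_2-(x_1-y)^2 .
$$

The lower level problem has the unique solution $y=x_1$, with value $x_2$. Thus $M=\{\mathbf 0\}$, and $\mathbf x^*=\mathbf 0$ is a strict local minimizer of order $1$. Its only active index is $0$, and (3) holds with $\boldsymbol\xi=(0,-1)^\top$.

Take $\alpha=0$ and $\dot Z_0=\{1\}$, and suppose that $\dot Z_k=\{1,\frac12,\dots,2^{-k}\}$. Every $\mathbf x\in M_k$ satisfies $x_1^2\le x_2\le(x_1-2^{-k})^2$. This forces $x_1\le2^{-k-1}$, with equality only if $x_2=4^{-k-1}$. The point $(2^{-k-1},4^{-k-1})$ does belong to $M_k$. It is therefore the unique global solution, and the index $2^{-k-1}$ is added next. By induction, for $k\ge1$,

$$
\mathbf x^k=(2^{-k},4^{-k}),\qquad\alpha_k=4^{-k},\qquad \|\mathbf x^k-\mathbf x^*\|\ge f(\mathbf x^*)-f(\mathbf x^k)=\sqrt{\alpha_k}.
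$$

Assumption 2 holds with $\rho=1$ and $r_k=1$, yet both estimates fail.

The direction $\boldsymbol\xi$ must therefore be compatible with $X$. The following condition suffices.

**Theorem 3** *Let the $\tilde g_i$ be defined and continuous on $(X\cup V)\times Z$, and let the hypotheses of Theorem 2 hold except for the inclusion $V\subseteq X$. Suppose that there are vectors $\boldsymbol\xi^k\to\boldsymbol\xi$ with*

$$
\mathbf x^k+2\alpha_k\boldsymbol\xi^k\in X\qquad\text{for all large }k. \tag{6}
$$

*Then the conclusions of Theorem 2 hold.*

*Proof* Repeat the proof of Theorem 2 with $\bar{\mathbf x}^k:=\mathbf x^k+2\alpha_k\boldsymbol\xi^k$. For large $k$ this point lies in $X$ by (6), and $[\mathbf x^k,\bar{\mathbf x}^k]\subseteq V$. Relation (4) holds with $\boldsymbol\xi^k$ in place of $\boldsymbol\xi$ and gives the same contradiction in the limit. In (5), replace $\|\boldsymbol\xi\|$ by $\sup_k\|\boldsymbol\xi^k\|<\infty$. □

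**Remark 2** (i) The choice $\boldsymbol\xi^k=\boldsymbol\xi$ covers every case in which the shifted points of Schwientek et al. (2021) remain in $X$.

(ii) Condition (6) holds if $\boldsymbol\xi$ is a Clarke tangent vector to $X$ at $\mathbf x^*$. By definition, this means that for all $\mathbf u^k\to\mathbf x^*$ in $X$ and all positive $\tau_k\to0$ there are $\boldsymbol\xi^k\to\boldsymbol\xi$ with $\mathbf u^k+\tau_k\boldsymbol\xi^k\in X$ (Rockafellar and Wets 1998, Definition 6.25).

(iii) If $X$ is convex and $\boldsymbol\xi=\lambda(\mathbf x'-\mathbf x^*)$ with $\mathbf x'\in X$ and $\lambda>0$, then (6) holds with $\boldsymbol\xi^k=\lambda(\mathbf x'-\mathbf x^k)$.

## 4 Conclusions and future research

Under Assumptions 1–3 and for a locally Lipschitz objective, both error estimates of Schwientek et al. (2021) follow from one limit argument and the single inequality (5). The same proof covers minimizers on the boundary of $X$ when (6) holds.

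Since (5) does not require the iterates to be optimal, the distance estimate remains true whenever $f(\mathbf x^k)-f(\mathbf x^*)\le C\alpha_k$ for some constant $C$ and all large $k$. It would be useful to know which methods that compute only stationary points of the discretized problems guarantee such a bound.
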